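# Worst-case windup and settling time of PI-controlled expander networks with flow constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a distribution network with a storage variable at every vertex and a saturated proportional-integral (PI) controller on every edge. Wei and van der Schaft proved that it achieves load balancing if and only if an interior point condition holds. We determine how far this result can be made quantitative in the number $n$ of vertices. We assume quadratic Hamiltonians, unit gains, constraint intervals containing zero, bounded degrees, and bi-directional edges that form an expander. Small constant in/outflows are applied to the network at rest. Without flow constraints the settling time would be $O(\log n)$. With them, we prove that the storage is $O(\sqrt n)$ and that the controller states and the settling time are $O(n)$. None of these exponents can be lowered. For every $\varepsilon>0$, with degree and expansion depending on $\varepsilon$, arbitrarily small in/outflows can produce storage $n^{1/2-\varepsilon}$, controller states $n^{1-\varepsilon}$ and settling time at least $n^{1/2-\varepsilon}$, although every edge has capacity one. If some capacities may be of order $\sqrt n$, the settling time can be $n^{1-\varepsilon}$. Both constructions use uni-directional edges.

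## I. INTRODUCTION

Distribution networks are often large, which is the main reason for controlling them in a distributed way. In the model of [1], [2], the vertices of a directed graph store material and the edges carry constrained flows. Each flow is set by a PI controller that sees only the two ends of its edge. Unknown constant flows enter and leave at the vertices.

Much is known about the asymptotic behavior of this model. In [2], load balancing is related to strong connectedness and balancedness of the graph. In [1], a necessary and sufficient condition, the interior point condition, is found for arbitrary given constraint intervals. Its proof shows that the storage and the controller states are bounded, but gives neither an explicit bound nor a convergence time. In [3] the controller is modified to respect lower bounds on the storage, and related controllers for capacity-limited networks are studied in [4], [5]. In [6] the disturbance response of a saturated double integrator, which corresponds to a single edge, is analyzed. The dependence on network size has been studied under the names of string stability [7], scalable input-to-state stability [8] and scale fragility [9]. The leaderless fragilities of [9] come from small Laplacian eigenvalues and are absent on undirected expanders.

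The problem studied here is how large and how long the transients of [1] can be on networks without any bottleneck, under the assumptions of Section III. The results are as follows.

| | storage | controller state | settling time |
|---|---|---|---|
| upper bound, no constraints | $O(\sqrt n)$ | $O(\sqrt n)$ | $O(\log n)$ |
| upper bound with constraints | $O(\sqrt n)$ | $O(n)$ | $O(n)$ |
| lower bound, unit capacities | $n^{1/2-\varepsilon}$ | $n^{1-\varepsilon}$ | $n^{1/2-\varepsilon}$ |
| lower bound, capacities $O(\sqrt n)$ | $n^{1/2-\varepsilon}$ | $n^{1-\varepsilon}$ | $n^{1-\varepsilon}$ |

Thus saturation can lengthen the transient exponentially, even when the in/outflows could be routed with an arbitrarily small fraction of every capacity. We know of no earlier bounds of this kind for the constrained system. The third row is not a linear effect: with unit capacities, the storage changes by only $O(\log n)$ during the linear settling time.

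The idea is that a saturated uni-directional edge acts as an elastic collision. It is classical that collisions between slowly decreasing masses transmit most of the energy, see [10], [11]. The difficulty is to repeat this indefinitely with bounded forces, starting from rest.

The paper is organized as follows. Section II fixes notation and Section III introduces the model. Section IV proves the upper bounds. The main contributions are the constructions in Sections V and VI. Section VII concludes.

## II. PRELIMINARIES AND NOTATIONS

As in [1], graphs are directed and may have parallel edges. The incidence matrix $B$ has entry $1$ at the head of an edge and $-1$ at its tail. The degree of a vertex counts all incident edges.

A graph on $n$ vertices is an *$h$-expander* if every vertex set $A$ is joined to its complement by at least $h\min(|A|,n-|A|)$ edges, regardless of orientation. We use two standard facts [12].

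- There is $h_0>0$ such that $h_0$-expanders of degree at most $8$ exist on $k^2$ vertices for every $k$.
- (Cheeger's inequality.) The nonzero Laplacian eigenvalues of an $h$-expander of degree at most $\Delta$ lie in $[h^2/(2\Delta),2\Delta]$. The same bounds hold for all eigenvalues of a principal submatrix of a Laplacian if every subset $A$ of its index set has at least $h|A|$ boundary edges.

**Notation.** $\operatorname{sat}(y;u^-,u^+)$ is the componentwise projection of $y$ onto $[u^-,u^+]$, and $S(y;u^-,u^+)$ is its componentwise integral from $0$. We write $y_+=\max(y,0)$, and $\|\cdot\|$ is the Euclidean norm. The letters $C,c$ denote positive constants that may change from line to line.

## III. A NETWORK MODEL WITH A UNIFORM INTERIOR POINT CONDITION

With $H(x)=\frac12\|x\|^2$ and unit gains, the closed loop of [1] is

$$
\dot x=B\operatorname{sat}(-B^Tx-x_c;u^-,u^+)+w,\qquad \dot x_c=B^Tx. \tag{1}
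$$

Here $w$ is the constant vector of in/outflows, and $\mathbf 1^Tw=0$. We always start from rest, $x(0)=0$ and $x_c(0)=0$, and study

$$
x_{\max}=\sup_t\|x(t)\|_\infty,\qquad x_{c,\max}=\sup_t\|x_c(t)\|_\infty,
$$

$$
t_{\rm set}=\inf\{t\ge0:\ \|x(s)\|_\infty\le1\text{ for all }s\ge t\}.
$$

**Definition 1.** An edge is *two-way* if its constraint interval contains $[-1,1]$. A *$(\Delta,h)$-network* is a system (1) in which all degrees are at most $\Delta$, every interval contains $0$, the two-way edges form an $h$-expander on all the vertices, and $\|w\|_\infty\le h/2$.

By the max-flow min-cut theorem, there is a flow $z$ supported on the two-way edges with

$$
Bz+w=0,\qquad \|z\|_\infty\le\|w\|_\infty/h\le\tfrac12. \tag{2}
$$

So $z$ is interior on a connected spanning subgraph. This is the interior point condition of [1], with a margin independent of $n$.

Put $q(t)=\int_0^tx$ and $p=q+x$. Then $x_c=B^Tq$, and the flow on an edge $i\to j$ is the saturation of $p_i-p_j$. System (1) becomes

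$$
\dot x=-\nabla F(p),\quad \dot p=x+\dot x,\qquad F(p)=\mathbf 1^TS(-B^Tp;u^-,u^+)-w^Tp, \tag{3}
$$

with $x,p\in\mathbf 1^\perp$. The function $F$ is convex. By (2) it is coercive on $\mathbf 1^\perp$, so it has a minimizer $p^*$ there. The Lyapunov function of [1] takes the form

$$
V=\tfrac12\|x\|^2+F(p)-F(p^*),\qquad \dot V=-\|\dot x\|^2. \tag{4}
$$

**Remark 2.** Without constraints, $\ddot q+BB^T(\dot q+q)=w$. By Cheeger's inequality the modes in $\mathbf 1^\perp$ decay at a rate bounded below independently of $n$. Since $\|w\|\le C\sqrt n$, this gives the first row of the table.

## IV. UPPER BOUNDS FOR THE CLOSED-LOOP DYNAMICS

In this section constants depend only on $\Delta$ and $h$.

**Lemma 3.** In a $(\Delta,h)$-network, every $p\in\mathbf 1^\perp$ satisfies

$$\|p\|\le C\sqrt n+\tfrac4h\big(F(p)-F(p^*)\big).$$

*Proof.* Suppose first that $\|\nabla F(p)\|\le h/4$. Let $\mu$ be a median of $p$ and let $A_k=\{i:p_i>\mu+k\}$. The net flow out of $A_k$ is

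$$\sum_{i\in A_k}(\nabla F(p)+w)_i\le\tfrac34h|A_k|.$$

Let $k\ge1$. Every boundary edge of $A_k$ carries a nonnegative flow outwards. A two-way boundary edge carries at least $1$ unless its other end lies in $A_{k-1}$. Hence at least $h|A_k|/4$ edges join $A_k$ to $A_{k-1}\setminus A_k$, and

$$|A_{k-1}|\ge\big(1+\tfrac h{4\Delta}\big)|A_k|.$$

So $|A_k|/n$ decays geometrically. The same holds below the median, and therefore $\|p\|\le\|p-\mu\mathbf 1\|\le C\sqrt n$.

For general $p$, follow the gradient descent flow of $F$ until $\|\nabla F\|\le h/4$. On the way, $F$ drops by at least $h/4$ per unit length. ∎

**Theorem 4.** Every $(\Delta,h)$-network satisfies $x_{\max}\le C\sqrt n$, $x_{c,\max}\le Cn$ and $t_{\rm set}\le Cn$.

*Proof.* Lemma 3 gives $\|p^*\|\le C\sqrt n$. Since $S\ge0$, we have $V(0)\le w^Tp^*\le Cn$. By (4) and Lemma 3, $\|x\|\le C\sqrt n$ and $\|q\|\le Cn$. This proves the first two bounds.

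Let $v\ge1$, and suppose that $v/2\le V\le v$ on a time interval of length $\theta\ge1$. On it, $\|p-p^*\|$ and $\|q\|$ are at most $D=C(\sqrt n+v)$, and $\int\|\dot x\|\le\sqrt{\theta v}$ by (4). Convexity and integration by parts give

$$
\int\big(F(p)-F(p^*)\big)\le D\sqrt{\theta v},\qquad
\int\|x\|^2=[q^Tx]-\int q^T\dot x\le CD\sqrt{\theta v}.
$$

Thus $\theta v\le CD\sqrt{\theta v}$, that is, $\theta\le C(n/v+v)$. Summing over $v=1,2,4,\dots$ up to $Cn$ shows that $V\le\frac12$, and hence $\|x\|\le1$, after time $Cn$. ∎

## V. LOWER BOUNDS WITH UNIT FLOW CONSTRAINTS

### A. Mechanical models

A *model* consists of bodies and links. Body $a$ has an integer mass $m_a\ge1$, a load $w_a$, a position $p_a$ and a velocity $x_a$. There is also a *ground*, whose position is always $0$.

A link $a\to b$ joins two bodies, or a body and the ground. It has an interval $[u^-,u^+]\ni0$ and a strength $\gamma$, which is an integer multiple of the mass of each body that it meets. It exerts the force $\gamma\operatorname{sat}(p_a-p_b;u^-,u^+)$ on $b$ and the opposite force on $a$. Starting from rest, the bodies obey

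$$
m_a\dot x_a=m_aw_a+(\text{sum of the forces on }a),\qquad \dot p_a=x_a+\dot x_a .
$$

To turn a model into a graph, replace body $a$ by $m_a$ vertices. Replace a link of strength $\gamma$ by $\gamma$ edges with the same interval, spread evenly over the vertices of each of its bodies. The ground edges of a vertex $i$ end at a new ground vertex $i^0$.

Call the model *$\kappa$-grounded* if this graph has degrees at most $\kappa$, and all body vertices can simultaneously send one unit of flow each to ground vertices, along two-way edges, with at most $\kappa$ units on any edge.

**Lemma 5.** For every $\kappa$ there are $\Delta,h$ with the following property. Every $\kappa$-grounded model of total mass $M$, with all $|w_a|\le h/2$, extends to a $(\Delta,h)$-network with $3M\le n\le6M$ and $\|w\|_\infty=\max_a|w_a|$. In this network the vertices of body $a$ have state $(x_a,p_a)$ and the ground vertices stay at rest. Every interval is $[-1,1]$ or an interval of the model.

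*Proof.* Give each vertex $i$ of body $a$ the inflow $w_a$, and add a mirror vertex $i'$ with inflow $-w_a$. For every edge $i\to j$ add an edge $j'\to i'$ with the same interval, where each ground vertex is its own mirror image. Enlarge the set of ground vertices to a set $\Gamma$ of square cardinality at most $4M$. Put on $\Gamma$ an $h_0$-expander with intervals $[-1,1]$. All degrees are at most $\Delta=2\kappa+8$.

Assign $(x_a,p_a)$ to the vertices of $a$, its negative to their mirror images, and zero to $\Gamma$. An edge and its mirror image then carry equal flows, so the flows cancel at every ground vertex. This assignment solves (3), and solutions are unique.

Let a vertex set $A$ have $\beta$ two-way boundary edges. Passing to the complement if necessary, assume $|A\cap\Gamma|\le|\Gamma|/2$. Then $|A\cap\Gamma|\le\beta/h_0$. The flow to the ground and its mirror image give $|A\setminus\Gamma|\le\kappa(\beta+\Delta|A\cap\Gamma|)$. Hence $|A|\le\beta/h$, with $h$ depending only on $\kappa$. ∎

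In the rest of this section, two-way links have interval $[-1,1]$ and *one-way* links have interval $[0,1]$. A one-way link $a\to b$ exerts no force when $p_a\le p_b$, and we then call it *slack*.

### B. An amplifying stage

Let $N\ge4$ and $K$ be integers, and put $\Lambda=N!$. A *stage* has bodies $N,\dots,1,0$ with masses $N,\dots,1,1$, no loads, and the following links.

| link | type | strength divided by $\Lambda$ |
|---|---|---|
| $j\to j-1$, for $2\le j\le N$ | one-way | $K^j$ |
| $N\to$ ground | one-way | $K$ |
| $N\to0$ | one-way | $4$ |
| $j\to$ ground, for $2\le j<N$ | two-way | $K$ |
| $1\to$ ground | two-way | $3$ |
| $1\to0$ | two-way | $4$ |

Collisions pass the energy of body $N$ to body $1$. They occur one after another because the links become weaker. Body $0$ then brings a fixed part of the energy back to position zero, where it can enter another stage that again begins with strong links. All links at body $N$ are one-way, so a stage stays exactly at rest until it is entered.

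**Lemma 6.** For every $N\ge4$ there are $K$ and $U_0\ge1$ such that the following holds. Start a stage with all positions zero, with $x_N=U\ge U_0$, and with all other velocities zero. Let any continuous external force of magnitude at most $8N\Lambda$ act on body $N$. Then there is $t^*>0$ with

$$
p_0\ge0\ \text{ on }[0,t^*],\qquad p_0(t^*)=0,\qquad x_0(t^*)\le-\tfrac12\sqrt N\,U .
$$

*Proof.* Put $\tau=\Lambda t/U$, $X=x/U$ and $P=\Lambda p/U^2$, and let a prime denote $d/d\tau$. Then $m_jX_j'$ is the force on body $j$ divided by $\Lambda$, and

$$P'=X+(\Lambda/U)X'.$$

For fixed $K$, the derivative $X'$ is bounded. So every sequence of motions with $U\to\infty$ has a subsequence along which $(P,X)$ converges locally uniformly and the forces converge weakly.

Call such a limit an *ideal motion*. It satisfies $P'=X$. The force of a link $a\to b$ lies in its admissible range, equals its maximum where $P_a>P_b$, and equals its minimum where $P_a<P_b$.

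Steps 1 to 3 concern ideal motions as $K\to\infty$. All estimates are uniform over these motions, and constants depend only on $N$.

*Step 1: the collisions.* Define $v_N=1$ and, for $2\le j\le N$,

$$
v_{j-1}=\frac{2j}{2j-1}v_j,\qquad r_j=\frac{v_j}{2j-1}.
$$

When a mass $j$ with velocity $v_j$ collides elastically with a resting mass $j-1$, they leave with velocities $r_j$ and $v_{j-1}$. We have $0<r_N<\dots<r_2<v_1$. Since $\sum_{j\ge2}(2j-1)^{-2}<\frac14$,

$$
v_1^2=N\prod_{j=2}^N\Big(1-\frac1{(2j-1)^2}\Big)>\frac{3N}4,\qquad \sum_{j=2}^Njr_j^2=N-v_1^2<\frac N4. \tag{5}
$$

We claim that for $j=N,\dots,1$ there is a time $\tau_j=O(K^{-j-1})$ at which

$$
P_N\le\dots\le P_j,\qquad X_j=v_j+o(1),\qquad X_i=r_i+o(1)\ \ (i>j),
$$

and up to which all velocities are $O(1)$ and $X_N\ge r_N-o(1)$.

This holds with $\tau_N=0$. Assume it for some $j\ge2$. The bodies $i<j$ feel forces $O(K^j)$, so $X_i=o(1)$ on $[0,\tau_j]$. Consequently $P_j\ge P_N\ge r_N\tau_j/2\ge P_{j-1}$ at time $\tau_j$. The gap $P_j-P_{j-1}$ is thus nonnegative, of size $O(K^{-j-1})$, and has slope $v_j+o(1)$.

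While this gap is positive and the links $i\to i-1$ with $i>j$ are slack, bodies $j$ and $j-1$ feel the forces $\mp K^j+O(K^{j-1})$. The gap therefore closes at a time $\tau_{j-1}=O(K^{-j})$, and the velocities are then those of the elastic collision up to $o(1)$. Meanwhile $X_j\ge r_j-o(1)$, and $X_i=r_i+o(1)$ for $i>j$. By the ordering of the $r_i$, the links with $i>j$ do stay slack. This proves the claim.

On $[0,\tau_1]$ we also have $X_1\ge-o(1)$ and $X_0=o(1)$. Hence

$$
X_N+X_1-2X_0\ge r_N/2\quad\text{on }[0,\tau_1]. \tag{6}
$$

Moreover $P_N>P_0$ on $(0,\tau_1]$, so $X_0'\ge0$ there. At time $\tau_1$ we thus have $X_0\ge0$ and $P_1\ge P_2\ge P_N>P_0\ge0$.

*Step 2: bodies $2,\dots,N$ stay behind.* Their energy is

$$
W=\frac12\sum_{j=2}^NjX_j^2+\sum_{j=3}^NK^j(P_j-P_{j-1})_++K\sum_{j=2}^{N-1}|P_j|+K(P_N)_+ .
$$

At time $\tau_1$ all positions are $O(K^{-2})$, so $W<N/8$ by (5). While $P_1>P_2$, only the external force and the link $N\to0$ change $W$. (Two velocities agree almost everywhere on the set where the corresponding positions agree.) Hence $|W'|\le C\sqrt W$. For $\tau\le v_1$, and as long as $P_1>P_2$, this gives

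$$
X_2\le\sqrt{N/8}+C\tau,\qquad P_2,\,P_N<C_0/K, \tag{7}
$$

with $C_0$ independent of $K$.

On the other hand, $X_1\ge v_1-7\tau-o(1)$ and $X_0\le8\tau$ after time $\tau_1$. So there is $\bar\tau>0$, independent of $K$, such that $X_1>\max(X_2,X_0,0)$ and $P_1>\max(P_2,P_0,0)$ on $(\tau_1,\bar\tau]$. On this interval $X_0'\ge4$, so $P_0\ge2(\tau-\tau_1)^2$.

Thus both $P_0$ and $P_1$ exceed $C_0/K$ after a time $o(1)$. As long as they do, (7) shows that the links $2\to1$ and $N\to0$ are slack, and

$$
P_1''=-3-4s,\qquad P_0''=4s,\qquad s=\operatorname{sign}(P_1-P_0). \tag{8}
$$

*Step 3: the return.* Solve (8) from $P_0=P_1=X_0=0$ and $X_1=1$. The sign $s$ changes at the following two times.

| $\tau$ | $P_0=P_1$ | $X_1$ | $X_0$ |
|---|---|---|---|
| $2/11$ | $8/121$ | $-3/11$ | $8/11$ |
| $32/55$ | $112/3025$ | $7/55$ | $-48/55$ |

Before the first of them $P_1>P_0>0$, and between them $P_0\ge P_1\ge7/242$. After the second, $P_1>P_0$ until $P_0$ reaches zero. This takes a further time $(48-\sqrt{1408})/220<2/11$, and then $X_0=-\sqrt{1408}/55<-2/3$.

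For the initial velocity $v_1$, times and velocities are multiplied by $v_1$. The crossings are transversal, so an ideal motion follows this solution up to $o(1)$ until $P_0$ comes down to $C_0/K$. Since $|X_0'|\le8$, $P_0$ then crosses zero within time $o(1)$. By (5), $\frac23v_1>\sqrt{N/3}$. We can therefore fix $K$ so that every ideal motion satisfies (6) and has a time $\tau^*$ with

$$
P_0>0\text{ on }(\tau_1,\tau^*),\qquad P_0(\tau^*)=0,\qquad X_0(\tau^*)<-\tfrac12\sqrt N. \tag{9}
$$

*Step 4: finite $U$.* Suppose the lemma fails along a sequence $U\to\infty$, and pass to an ideal limit. By (6) there is $\tau'\in(\tau_1,\tau^*)$ such that, for large $U$, the function $P_N+P_1-2P_0$ increases on $[0,\tau']$. On this interval $p_N-p_0\ge p_0-p_1$, and so

$$
\dot x_0=4\Lambda\big[\operatorname{sat}(p_N-p_0;0,1)-\operatorname{sat}(p_0-p_1;-1,1)\big]\ge0 .
$$

Hence $p_0\ge0$ there. By (9) and uniform convergence, the first zero of $P_0$ after $\tau'$ tends to $\tau^*$. At that zero $X_0<-\frac12\sqrt N$ for large $U$, which is a contradiction. ∎

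### C. Starting from rest

A *starter* has bodies $s_0,\dots,s_J$. Body $s_0$ has mass $m$, and $s_k$ has mass $2^{k-1}m$ for $k\ge1$. A two-way link of strength $2^{k-1}m$ joins $s_{k-1}$ to $s_k$, and one of strength $2^{J-1}m$ joins $s_J$ to the ground. For an integer $T\ge600$ we take

$$
J=100T,\qquad w_k=\eta\,(12k/T^2-1),
$$

so that $|w_k|\le\eta$.

**Lemma 7.** Let $0<\eta\le1/48$ and $U_0>0$. For all large $T$, independently of $m$, there is $t_0>0$ such that body $s_0$ satisfies $p_0\le0$ on $[0,t_0]$, $p_0(t_0)=0$ and $x_0(t_0)\ge U_0$.

*Proof.* With $\sigma=\operatorname{sat}(\cdot\,;-1,1)$, the equations for $k=0$ and $1\le k<J$ are

$$
\dot x_0=w_0+\sigma(p_1-p_0),\qquad \dot x_k=w_k+2\sigma(p_{k+1}-p_k)-\sigma(p_k-p_{k-1}).
$$

On $[0,2T]$ they are solved by

$$
\hat q_k=\eta\Big(-\frac{t^2}2+\frac{t^4+4t^3+12kt^2}{2T^2}\Big),\qquad \hat x_k=\dot{\hat q}_k,\qquad \hat p_k=\hat q_k+\hat x_k,
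$$

because $0\le\hat p_{k+1}-\hat p_k=\eta(6t^2+12t)/T^2\le1$. Only the equation of $s_J$ is violated.

Let $e_k=\max_{i\le k}(|p_i-\hat p_i|+|x_i-\hat x_i|)$. Then $e_k(t)\le13\int_0^te_{k+1}$ for $k<J$. Since accelerations are bounded, $e_J\le CT^2$ on $[0,2T]$. Stirling's formula gives

$$e_0(t)\le CT^2(13t)^J/J!=o(1)\,t$$

uniformly on $[0,2T]$ as $T\to\infty$. Finally,

$$
\hat p_0=\frac\eta2\,t(t+2)\Big(\frac{t(t+6)}{T^2}-1\Big),\qquad \hat x_0=\eta t\Big(\frac{2t(t+3)}{T^2}-1\Big).
$$

So $p_0$ is negative until a first zero $t_0=T+O(1)$, at which $x_0=(1+o(1))\eta T$. ∎

We can now prove the first main result.

**Theorem 8.** For every $\varepsilon\in(0,\frac12)$ there are $\Delta,h$ such that, for every $\eta>0$, there are arbitrarily large $(\Delta,h)$-networks with $\|w\|_\infty\le\eta$, with every interval equal to $[-1,1]$ or $[0,1]$, and with

$$
x_{\max}\ge n^{1/2-\varepsilon},\qquad x_{c,\max}\ge n^{1-\varepsilon},\qquad t_{\rm set}\ge n^{1/2-\varepsilon}.
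$$

*Proof.* Choose $N$ with $\log2/\log N\le\varepsilon/4$, and take $K,U_0$ from Lemma 6. Take $\ell$ stages, and multiply the masses and strengths of stage $i$ by $N^{\ell-i}$. In the even stages reverse the one-way links, which reverses all signs in Lemma 6. Identify body $0$ of stage $i$ with body $N$ of stage $i+1$; their masses agree. Identify body $N$ of stage $1$ with body $s_0$ of a starter with $m=N^\ell$.

This model is $\kappa$-grounded, with $\kappa$ depending only on $N$ and $K$. In each stage, body $0$ sends its flow through body $1$, and bodies $1,\dots,N-1$ use their own ground links. In the starter, send one unit along every edge from $s_{k-1}$ to $s_k$, and two along every ground edge. Lemma 5 now provides $\Delta$ and $h$. We may assume $\eta\le\min(h/2,1/48)$, and we fix $T$ by Lemma 7.

Let $\Sigma_i$ consist of the starter and the first $i$ stages. We claim that there is a time $t_i$ such that the last body of $\Sigma_i$ satisfies

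$$
(-1)^ip\le0\text{ on }[0,t_i],\qquad p(t_i)=0,\qquad(-1)^ix(t_i)\ge(\sqrt N/2)^iU_0 .
$$

For $i=0$ the last body is $s_0$, and this is Lemma 7. Assume the claim for $i$. Until time $t_i$, the three links of stage $i+1$ at this body are slack. By uniqueness, the motion of $\Sigma_{i+1}$ until $t_i$ is that of $\Sigma_i$, with the new bodies at rest. From $t_i$ on, regard the links and load of $\Sigma_i$ as an external force on the shared body. In the units of stage $i+1$ this force is at most $8N\Lambda$. Lemma 6 gives the claim for $i+1$.

As $\ell\to\infty$ we have $n=\Theta(N^\ell)$. The last body therefore reaches a speed

$$U\ge(\sqrt N/2)^\ell\ge c\,n^{1/2-\varepsilon/4}.$$

Its acceleration is at most $\Delta+1$, so its speed stays above $U/2$ for a time $cU$. Hence $t_{\rm set}\ge cU$, and its coordinate $q$ satisfies $|q|\ge cU^2$ at some time. Its vertex is two edges away from a ground vertex, where $q=0$. Since $x_c=B^Tq$, we obtain $x_{c,\max}\ge cU^2$. The constants are absorbed for large $\ell$. ∎

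**Remark 9.** As in [1], an edge with interval $[-1,1]$ can be split into two opposite edges with interval $[0,1]$ without changing $x$. The same lower bounds therefore occur on directed graphs all of whose intervals are $[0,1]$.

**Remark 10.** By (2), a constant flow of size at most $\eta/h$ would keep $x\equiv0$, so the transient is caused by the controller. Theorem 8 also rules out every size-independent estimate of $x_{\max}$ in terms of $\|w\|_\infty$, of the kind studied in [8], even for small $w$.

## VI. A LOWER BOUND FOR THE SETTLING TIME

A body with speed $U$ may need time of order $U^2$ to lose its energy. In Section V, however, we have not excluded that the last body returns its energy to the heavier ones, which dissipate it faster. We now use links of large capacity to prevent this.

All masses and strengths in this section equal one. Take a rooted tree with root $o$ and levels $0,\dots,NJ$, where $N\ge2$. A vertex at level $k<NJ$ has $\nu_k=2$ children if $k$ is a positive multiple of $N$, and $\nu_k=1$ child otherwise. Level $NJ$ is the ground and the other vertices are bodies. The tree links have interval $\mathbb R$. The bodies at level $NJ-1$ have load $\eta\in(0,1]$, and there are no other loads.

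Add two bodies $a,b$ and three links, with a parameter $G\ge1$:

$$
o\to a:\ [0,\infty),\qquad a\to\text{ground}:\ [-3G,3G],\qquad a\to b:\ [-1,G].
$$

Sending flow down the tree and splitting it equally at the branchings shows that the model is $2N$-grounded. By Lemma 5 it gives, for $\eta\le h/2$, a $(\Delta,h)$-network with $n=\Theta(2^J)$. Here $\Delta$ and $h$ depend only on $N$. Until $G$ is fixed, constants may depend on $N$, $\varepsilon$ and $\eta$, but not on $G$ or $J$.

Let $L$ be the Laplacian of the tree restricted to its bodies. By the same flow and Cheeger's inequality, its spectrum lies in $[c,6]$. Let $x_T$ be the vector of tree velocities, and let $\xi$ be the vector of tree positions minus $\eta\mathbf 1$. The load vector is $\eta L\mathbf 1$. With $y=(p_o-p_a)_+$ and $u=\operatorname{sat}(p_a-p_b;-1,G)$, we obtain

$$
\begin{aligned}
\dot x_T&=-L\xi-y\,\mathbf e_o,& \dot\xi&=x_T+\dot x_T,\\
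\dot x_a&=y-\operatorname{sat}(p_a;-3G,3G)-u,& \dot x_b&=u,
\end{aligned}\tag{10}
$$

where $\mathbf e_o$ is the unit vector of the root. The first line is a linear system with input $y$, and it is exponentially stable uniformly in $J$.

Let $(\xi^0,x_T^0)$ be its solution for $y=0$. Choose $t_1=O(\log n)$, $t_1\ge1$, such that $\|(\xi^0,x_T^0)(t)\|\le e^{-c(t-t_1)}$ for $t\ge t_1$. The tree focuses energy like an acoustic horn. This linear effect is a form of string instability [7], and we need it in the following form.

**Lemma 11.** For every $\varepsilon\in(0,\frac12)$ there is $N$ such that $\int_0^{t_1}(\xi_o^0)_+\,dt\ge c\,n^{1/2-\varepsilon/4}$ for large $J$.

*Proof.* Put $\omega=\pi/(2N)$ and $\zeta=\omega^2/(1+i\omega)$. Define $f_0=1$, $g_0=0$ and

$$
\nu_kg_{k+1}=g_k-(\zeta/\omega)f_k,\qquad f_{k+1}=f_k+\omega g_{k+1}.
$$

A step with $\nu_k=1$ acts on $(f,g)$ as a rotation by $\omega$, up to $O(\omega^2)$. A step with $\nu_k=2$ acts as $\operatorname{diag}(1,\frac12)$, up to $O(\omega)$. As $N\to\infty$, the matrix of one period of $N$ steps thus tends to $\left(\begin{smallmatrix}0&1/2\\-1&0\end{smallmatrix}\right)$, whose spectral radius is $2^{-1/2}$. Fix $N$ so large that $|f_{NJ}|\le Cn^{-1/2+\varepsilon/4}$ for all $J$.

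Give each body at level $k$ the value $f_k$. The recursion says that $(L-\zeta)f=f_{NJ}L\mathbf 1$. Since $\zeta$ is not real, $f_{NJ}\ne0$. The Laplace transform of $\xi^0$ is

$$\frac\eta s\Big[\Big(L+\frac{s^2}{1+s}\Big)^{-1}L\mathbf 1-\mathbf 1\Big].$$

Evaluating it at $s=i\omega$ gives $\int_0^\infty|\xi_o^0|\ge(\eta/\omega)\,|1/f_{NJ}-1|$. Also $\int_0^\infty\xi^0=-L^{-1}\int_0^\infty\dot x_T^0=0$, so the positive part of $\xi_o^0$ carries half of $\int_0^\infty|\xi_o^0|$. The times after $t_1$ contribute $O(1)$. ∎

The energy of everything except $b$ is

$$
E=\tfrac12\big(\|x_T\|^2+\xi^TL\xi+y^2+x_a^2\big)+S(p_a;-3G,3G).
$$

By (10),

$$
\dot E=-\|\dot x_T\|^2-\dot x_a^2-u\dot p_a. \tag{11}
$$

So $E_u=E+up_a$ is nonincreasing while $u$ is constant. Since $G|p_a|\le E/3+\frac32G^2$, for every $e\ge5G^2$ we have

$$
E_u\le e\ \Rightarrow\ E\le2e,\qquad E\le e\ \Rightarrow\ E_u\le2e. \tag{12}
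$$

The next lemma expresses that the impacts of $a$ on the tree are inelastic.

**Lemma 12.** There are $C_1$, independent of $G$ and $J$, and $E_0\ge5G^2$, independent of $J$, with the following property. Let $e\ge E_0$, and let $u$ be constant on an interval of length at least $C_1\sqrt e/G$. If $E_u\le e$ at its start, then $E_u\le E_0$ at its end.

*Proof.* It suffices to find $\delta>0$, independent of $G$ and $J$, such that $E_u$ drops from any value $e\ge E_0$ to $(1-\delta)e$ within time $3\sqrt e/G$. The lemma then follows by summing a geometric series.

Suppose that it does not, and put $\rho=\sqrt{\delta e}$. We take $E_0$ so large that $\rho\ge G$ and $\sqrt e\ge5G$. Let $s$ be at distance at least $1$ from the ends of the time window. By (11), the integrals of $\|\dot x_T\|$ and $|\dot x_a|$ over $[s-1,s+1]$ are $O(\rho)$. So on this interval $\xi$ and $p_a$ are affine up to $O(\rho)$, with slopes $x_T(s)$ and $x_a(s)$.

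The equation of $a$ in (10) gives $\int_{s-1}^{s+1}y=O(\rho)$. The equation of the tree then gives $\int_{s-1}^{s+1}\|\xi\|=O(\rho)$. Using the affine approximation, and Jensen's inequality for $y$, we obtain at all such times $s$

$$
\|\xi\|,\ \|x_T\|,\ |p_o|,\ y\le C\rho,\qquad p_a\ge-C\rho. \tag{13}
$$

We may take $C\ge3$. While $p_a>C\rho$ we then have $y=0$ and $\dot x_a\le-2G$. By (12), $|x_a|\le2\sqrt e$, so this cannot last longer than $2\sqrt e/G$. Hence $|p_a(s)|\le C\rho$ at some time $s$ at distance at least $2$ from the ends.

At that time all terms of $E_u$ except $\frac12x_a^2$ are $O(\delta e)$. For small $\delta$ this forces $|x_a(s)|\ge\sqrt e$. One of the two values $p_a(s\pm1)$ is then at most $-\sqrt e+O(\rho)$, which contradicts (13) for small $\delta$. ∎

This leads to the second main result.

**Theorem 13.** For every $\varepsilon\in(0,\frac12)$ there are $\Delta,h$ such that, for every $\eta>0$, there are arbitrarily large $(\Delta,h)$-networks with $\|w\|_\infty\le\eta$, with intervals of length $O(\sqrt n)$, and with

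$$
t_{\rm set}\ge n^{1-\varepsilon},\qquad x_{\max}\ge n^{1/2-\varepsilon},\qquad x_{c,\max}\ge n^{1-\varepsilon}.
$$

*Proof.* Take $N$ from Lemma 11 and assume $\eta\le\min(1,h/2)$. Asymptotic notation refers to $J\to\infty$ with $G$ fixed.

*Step 1: body $a$ is launched.* Let $Y=\int_0^{t_1}y\,dt$. On $[0,t_1]$ the state of the tree differs from $(\xi^0,x_T^0)$ by at most $CY$, and $|p_a|\le(1+t_1)(Y+4Gt_1)$. Integrating $y\ge(\xi_o^0)_+-CY-|p_a|$ and using Lemma 11 gives

$$
Y\ge c\,n^{1/2-\varepsilon/4}-Ct_1^2(Y+Gt_1).
$$

Hence $Y\ge n^{1/2-\varepsilon/3}$ for large $J$. By (10), at time $t_1$ we have

$$
x_a=Y+o(Y),\qquad -o(Y)\le q_a\le CY\log n,\qquad x_b,\,q_b=o(Y).
$$

In particular $p_a>0$, so $y\le CY$ at that time. The total energy $E+\frac12x_b^2+S(p_a-p_b;-1,G)$ is nonincreasing. It is therefore at most $C_2Y^2$ from time $t_1$ on, with $C_2$ independent of $G$.

*Step 2: body $b$ leaves and the rest calms down.* Let $t_2=t_1+Y/(6G)$. Since $\dot x_a-\dot x_b\ge-5G$, both $x_a-x_b$ and $p_a-p_b$ are at least $Y/6-o(Y)$ on $[t_1,t_2]$. So $u=G$ on this interval, and $x_b(t_2)=Y/6+o(Y)$ and $q_b(t_2)\ge0$.

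Let $t_3=t_2+Y/20$. Since $\dot x_b\ge-1$, we have $x_b\ge Y/10$ on $[t_2,t_3]$. On the second half of this interval,

$$p_b\ge Y^2/400,\qquad |p_a|\le C_2Y^2/(3G)+\tfrac32G.$$

Now fix $G\ge\max(1,\,400C_2,\,40C_1\sqrt{2C_2})$. Then $u=-1$ on this second half. By (12), Lemma 12 applies there with $e=2C_2Y^2$. It gives $E_u(t_3)\le E_0$, so $E\le2E_0$ for as long as $u$ remains equal to $-1$.

*Step 3: the energy is trapped.* From here on constants may depend on $G$. Call a maximal time interval with $-1<p_a-p_b<G$ a *passage*, and call the time between two passages a *flight*. Suppose a passage begins with $E\le2E_0$ and $|x_b|=v$, where $v$ exceeds a large constant.

While $E$ is bounded, so are $p_a$ and $\dot p_a$, and $\dot E\le C$ by (11). Hence $p_a-p_b$ moves with speed $v+O(1)$. The passage ends after time $O(1/v)$, with $E\le3E_0$ and $|x_b|=v+O(1/v)$.

During the next flight $u$ is constant, so $E_u\le6E_0$ and $E\le12E_0$ by (12). The position $p_b$ follows a parabola with acceleration $u$ and initial speed $v+O(1)$, and it starts and ends at $O(1)$. The flight therefore lasts at least $v/G$ and ends with $|x_b|\ge v-C$. By Lemma 12 and (12), it also ends with $E\le2E_0$. The argument can thus be repeated.

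The first passage after $t_3$ has $v\ge Y/10-C$. So at least $cY$ flights follow, each of duration at least $cY$ and each ending with $|x_b|>1$. Hence $t_{\rm set}\ge cY^2\ge n^{1-\varepsilon}$ for large $J$.

The other two bounds follow from $x_b(t_3)\ge Y/10$ and $q_b(t_3)\ge Y^2/400$, since $b$ is two edges from the ground. Finally, the total energy is initially $O(n)$, so all flows on links with unbounded intervals stay $O(\sqrt n)$. Truncating these intervals at $C\sqrt n$ does not change the trajectory. ∎

## VII. CONCLUSIONS

We have studied the transients of the saturated PI controller of [1], with quadratic Hamiltonians and unit gains, on $(\Delta,h)$-networks started from rest. Over all such classes, the worst-case exponents of the storage, the controller state and the settling time are $\frac12$, $1$ and $1$. The bounds obtained from the Lyapunov function of [1] therefore cannot be improved by any power of $n$, however small the in/outflows are.

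Two questions remain open. With unit capacities the first two exponents are still sharp, but we have only shown that the exponent of the settling time lies between $\frac12$ and $1$. Also, both constructions use uni-directional edges, and we do not know the exponents when every interval is symmetric about zero.
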